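\documentclass[11pt,a4paper]{article}
\usepackage[left=1.8cm,right=1.8cm,top=1.8cm,bottom=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\lel}{\le_{\mathrm{loc}}}
\newcommand{\gel}{\ge_{\mathrm{loc}}}
\newcommand{\pj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\prd}{\mathsf{prod}}

\begin{document}

\title{How Entanglement Outperforms Classical Correlation\\ in Pure Differential Privacy against Two Local Observers}
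\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Sadeghi and Shi showed that restricting a product quantum channel to highly entangled inputs can lower its privacy leakage against local measurements. We ask whether entanglement achieves anything here that classical correlation cannot. Two parties hold outputs of dimension $N$ each. A message must be $\varepsilon$-differentially private against their local measurements, with no additive slack, and recoverable by a joint measurement. Fix $\varepsilon>0$, let $N$ grow, and require arbitrarily small decoding error. Entangled inputs then carry $\Theta(N)$ messages. We prove that separable inputs carry at most $N^{2/3+o(1)}$, whatever local mechanisms are used. Hence, for $N^R$ messages with $2/3<R<1$, the least leakage tends to zero with entanglement and to infinity without it. The bound follows from a dimension-free entropy inequality: an ensemble of separable states that is $\varepsilon$-private against local measurements has Holevo information at most $\varepsilon$ plus one third of the entropy of its average. Classical correlation still helps. Separable inputs reach $N^{0.265}$ messages, whereas product inputs carry a bounded number. We also identify two limits of the advantage. The gap in the exponent disappears under any fixed additive slack $\delta\in(0,1)$ when adaptive local measurements are allowed, and it tends to zero when one output dimension is a large power of the other. The exact exponent for separable inputs remains open.
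\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} limits the factor by which a change in the data can alter the probability of any observed event. Its quantum version~\cite{ZY} replaces data by states, mechanisms by channels, and events by sets of measurement outcomes. In quantum local differential privacy (QLDP), the guarantee covers every pair of admissible inputs~\cite{HRF,Guan}. Its strength therefore depends on which inputs are admissible and on which measurements the adversary can make.

\begin{definition}[QLDP against a class of measurements]\label{def:qldp}
A channel $\cE$ is $(\varepsilon,\delta)$-private on a set of inputs, against a class of measurements, if
\[
\Pr[\mathcal M(\cE(\xi))\in T]\le e^{\varepsilon}\Pr[\mathcal M(\cE(\xi'))\in T]+\delta
\]
for all inputs $\xi,\xi'$ in the set, all measurements $\mathcal M$ in the class, and all events $T$. Privacy is \emph{pure} if $\delta=0$.
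\end{definition}

\subsection{Motivation: Quantum Entanglement vs Classical Correlation}

Wang, Sadeghi and Shi~\cite{WSS} study pure privacy for a product mechanism $\cE_A\otimes\cE_B$ whose two outputs are measured separately. They admit only pure inputs with entanglement entropy at least $s$, and they find that the leakage drops once $s$ passes a threshold. They conclude that entanglement is a resource for privacy, contrast it with classical correlation, and propose developing communication protocols that use it.

To establish that entanglement is such a resource, one more comparison is needed. Shrinking the input set never increases the worst-case leakage, and a small set of unentangled inputs can have low leakage too. The question is therefore the following. \emph{If the outputs must retain a given amount of information, can entangled inputs be more private than every classically correlated alternative?}

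We measure the retained information by the number of messages that a joint measurement can decode. For outputs on $\C^N\otimes\C^N$, a rate $R$ means about $N^R$ messages as $N\to\infty$, with arbitrarily small decoding error.

\begin{theorem}[Informal]\label{thm:main}
Fix $\varepsilon>0$, let both outputs have dimension $N$, and optimize over inputs and product mechanisms. Under pure $\varepsilon$-privacy against local measurements, the optimal rates are as follows.
\begin{itemize}
\item[(i)] \emph{(No correlation).} Product inputs have rate $0$.
\item[(ii)] \emph{(Classical correlation).} Separable inputs have rate between $0.265$ and $2/3$.
\item[(iii)] \emph{(Entanglement).} Arbitrary inputs have rate $1$.
\end{itemize}
Under $(\varepsilon,\delta)$-privacy with fixed $\delta\in(0,1)$, against all measurements with product POVM elements, separable and arbitrary inputs both have rate $1$.
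\end{theorem}

The main contribution is the upper bound in (ii). It applies to every family of separable outputs, so it also covers entangled inputs when either local mechanism breaks entanglement. The proof joins three copies of an output state into one operator. For separable states, this operation turns a bound on local measurement probabilities into an operator inequality, which constrains a joint decoder as well.

\subsection{Related Work}

The spectral description of pure QLDP is due to Guan~\cite{Guan}, and~\cite{WSS} extends it to entanglement-constrained inputs. Other recent work treats composition~\cite{AN,GQ}, adversaries holding an entangled reference~\cite{LGY}, and the entanglement-breaking property of highly private channels~\cite{BNL}. These papers analyze the privacy of mechanisms. Our question is what the best separable encoding can achieve.

Messages that are locally invisible and jointly readable are the subject of quantum data hiding~\cite{DLT}, where security is usually additive. In that setting entanglement is known to be unnecessary for hiding a bit~\cite{EW}, even with perfect recovery~\cite{ML,HK}. Schemes with orthogonal separable states cannot have finite pure leakage: a product vector from a decomposition of one state has probability zero under the other. Hayden, Leung, Shor and Winter~\cite{HLSW} reached rate $1$ with random entangled states, and Adamczak~\cite{Ada} studied a Bayesian security criterion for a related construction. Part (iii) uses the method of~\cite{HLSW} and serves as our benchmark.

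The closest converse results known to us are those of Lupo, Wilde and Lloyd~\cite{LWL}, who bound the hiding rate of coherent-state encodings over a beamsplitter, and of Piani, Narasimhachar and Calsamiglia~\cite{PNC}, who relate hiding to discord-type correlations. We know of no earlier rate separation between all separable encodings and entangled ones. Multiplicative comparison of states under restricted measurements goes back to Reeb, Kastoryano and Wolf~\cite{RKW}.

Several ideas in our proofs come from elsewhere. The three-copy operation is modeled on counting paths of length three in the Balog--Szemer\'edi--Gowers theorem~\cite{SSV}. The resulting inequality has the shape of the entropic sum-difference inequality $H(X+Y)+H(X)+H(Y)\le3H(X-Y)$ for independent group-valued variables~\cite{Ruz,Tao}. The good behavior of separable hiding states under tensor products was observed in~\cite{DLT}; see also~\cite{GQ}. Our separable codes combine wiretap coding~\cite{Dev} with the fact that conjugate pairs of states can be more informative than identical pairs~\cite{GP,CI}.

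\subsection{Paper Organization}

Section~\ref{sec:problem} defines private codes and their rates. Section~\ref{sec:main} states the formal results and derives Theorem~\ref{thm:main}. Section~\ref{sec:num} evaluates the bounds in examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices, with the main argument in Appendix~\ref{app:converse}.

\section{Problem Definition}\label{sec:problem}

All spaces are finite dimensional, and logarithms are natural unless marked otherwise.

\subsection{Product Mechanisms on Correlated Inputs}

A message $m\in\{1,\dots,M\}$ selects a bipartite input $\xi_m$, and a product mechanism produces
\[
\rho_m=(\cE_A\otimes\cE_B)(\xi_m)\quad\text{on }\cH_A\otimes\cH_B .
\]
The output dimensions are $N_A\le N_B$, and $D:=N_AN_B$. The input dimensions are unrestricted. An operator is \emph{separable} if it is a nonnegative combination of projectors onto product vectors.

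We compare product, separable and arbitrary inputs, labeled $\prd$, $\sep$ and $\all$. A product mechanism preserves each class, and the identity is a product mechanism. Optimizing over inputs and mechanisms therefore amounts to optimizing over output families in the same class. In the class $\all$ the inputs can be taken pure, as in~\cite{WSS}, by letting $\cE_A$ discard a purifying system.

\subsection{Local Adversaries and Private Codes}

A \emph{local adversary} may use any finite POVM whose elements have the form $E_k\otimes F_k$ with $E_k,F_k\ge0$. This includes the nonadaptive measurements of~\cite{WSS} and adaptive protocols with classical communication. For Hermitian operators, write
\[
X\lel Y\quad\Longleftrightarrow\quad \bra{a\otimes b}X\ket{a\otimes b}\le\bra{a\otimes b}Y\ket{a\otimes b}\ \text{ for all }a\in\cH_A,\ b\in\cH_B .
\]
The plain symbol $\le$ denotes the positive semidefinite order. Pure $\varepsilon$-privacy is equivalent to
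\begin{equation}\label{eq:pure}
\rho_m\lel e^{\varepsilon}\rho_{m'}\qquad\text{for all }m,m'.
\end{equation}
Necessity follows by measuring $\{\pj a,I-\pj a\}\otimes\{\pj b,I-\pj b\}$, and sufficiency by diagonalizing $E_k$ and $F_k$, as in~\cite[Theorem~2]{WSS}. Thus, for $\delta=0$, our adversary and that of~\cite{WSS} define the same notion.

\begin{definition}[Private code]
States $\rho_1,\dots,\rho_M$ form an $(\varepsilon,\delta,\eta)$-code if they are $(\varepsilon,\delta)$-private against local adversaries and some joint POVM $\{\Lambda_m\}$ satisfies
\[
\frac1M\sum_m\Tr(\Lambda_m\rho_m)\ge1-\eta .
\]
For $\mathsf X\in\{\prd,\sep,\all\}$, let $M_{\mathsf X}(\varepsilon,\delta,\eta)$ be the largest size of such a code in class $\mathsf X$. For $\beta\ge1$, take $N_A=N$ and $N_B=\lceil N^\beta\rceil$, and define
\[
R_{\mathsf X}(\beta,\varepsilon,\delta):=\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\frac{\log M_{\mathsf X}(\varepsilon,\delta,\eta)}{\log N}.
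\]
\end{definition}

All our lower bounds on rates also hold with $\liminf$ in place of $\limsup$.

\subsection{The System Setup: Rationale for Fixing the Utility}

A mechanism that erases its input is perfectly private. The decoder excludes such solutions, because the information must survive the mechanism. The three classes face the same adversary, the same output dimensions and the same decoding requirement. They differ only in the correlation available to the encoder. A separable encoder may use unlimited randomness that is shared between the two sites and hidden from the adversary.

\section{Main Results}\label{sec:main}

We first settle the two extreme classes. We then prove the converse for separable outputs and construct separable codes.

\subsection{Product Inputs and Entangled Inputs}

\begin{theorem}[Benchmarks]\label{thm:bench}
Let $N_A\le N_B$.
\begin{itemize}
\item[(i)] If $\eta<1$, then $M_{\prd}(\varepsilon,0,\eta)\le e^{\varepsilon}/(1-\eta)$.
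\item[(ii)] If $0<\varepsilon\le1$, then $M_{\all}(\varepsilon,0,0)\ge\lfloor\varepsilon^2N_A/3000\rfloor$.
\item[(iii)] If $\eta+\delta<1$, then $M_{\all}(\varepsilon,\delta,\eta)\le27e^{\varepsilon}N_A/(1-\eta-\delta)^3$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:bench}. The code in (ii) consists of maximally mixed states on random orthogonal subspaces.

\subsection{An Entropy Inequality for Separable Outputs}

Let $S$ be the von Neumann entropy. For an ensemble $\{p_m,\rho_m\}$ with average $\sigma=\sum_mp_m\rho_m$, the Holevo information is $\chi=S(\sigma)-\sum_mp_mS(\rho_m)$. It bounds the information that any joint measurement obtains about $m$.

\begin{theorem}[One-third Bound]\label{thm:converse}
Let $\rho_1,\dots,\rho_M$ and $\tau$ be separable states with $\rho_m\lel\kappa\tau$ for all $m$. For every probability vector $p$,
\begin{equation}\label{eq:main}
S(\sigma)+S(\sigma_A)+S(\sigma_B)\le3\sum_mp_mS(\rho_m)+3\log\kappa .
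\end{equation}
In particular, separable states that satisfy pure $\varepsilon$-privacy against local adversaries obey
\begin{equation}\label{eq:holevo}
\chi\le\varepsilon+\frac{S(A|B)_\sigma+S(B|A)_\sigma}{3}\le\varepsilon+\frac{S(\sigma)}3 .
\end{equation}
For all $\varepsilon,\delta\ge0$ and $\eta<1$,
\begin{equation}\label{eq:size}
(1-\eta)\log M_{\sep}(\varepsilon,\delta,\eta)\le\frac13\log D+\log(e^{\varepsilon}+\delta D)+\log2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. Inequality~\eqref{eq:main} has no dimension-dependent error term. It is an equality for the uniform ensemble $\rho_m=\pj{mm}$, $1\le m\le N$, with $\tau=\sigma$ and $\kappa=N$. By Theorem~\ref{thm:bench}(ii), it fails for entangled states.

A special case shows why separability matters. A separable state is itself a combination of local tests, so~\eqref{eq:pure} gives $\Tr\rho_m^2\le e^{\varepsilon}\Tr\rho_m\sigma$. If $\sigma=I/D$, this yields $\chi\le\varepsilon$. In general, a component of $\sigma$ with small weight and large eigenvalues can dominate such overlaps, and the bound $\chi\le\varepsilon$ is false, as the next theorem shows. Theorem~\ref{thm:converse} limits how much information such components can conceal.

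\subsection{Private Codes from Classical Correlation}

Let $g(x)=(1+x)\log(1+x)-x\log x$.

\begin{theorem}[Separable Codes with Pure Privacy]\label{thm:pure}
Let $\varepsilon>0$.
\begin{itemize}
\item[(i)] \emph{(Positive rate).} For every $\beta\ge1$,
\[
R_{\sep}(\beta,\varepsilon,0)\ge\sup_{x>0}\frac{2g(x)-g\bigl(2x(1+x)\bigr)}{g\bigl(x(1+x)\bigr)}>0.265 .
\]
\item[(ii)] \emph{(Unbalanced outputs).} $R_{\sep}(\beta,\varepsilon,0)\to1$ as $\beta\to\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:pure}. Partial transposition preserves the order $\lel$ but can change the entropy. We choose an ensemble whose partial transpose occupies a small subspace. The dimension of that subspace sets the randomness needed for privacy, while the larger entropy of the ensemble itself sets the amount that can be decoded.

\begin{theorem}[Separable Codes with Approximate Privacy]\label{thm:approx}
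For $N_A\le N_B$ and $\delta,\eta\in(0,1)$,
\[
M_{\sep}(0,\delta,\eta)\ge\left\lfloor\frac{\eta\,\delta^2N_A}{402\log(17D/\delta)}\right\rfloor .
\]
\end{theorem}

The proof, in Appendix~\ref{app:approx}, is a random coding argument in the spirit of~\cite{HLSW,LWL}. Approximate privacy follows from a uniform lower bound on outcome probabilities, which random product states provide. Pure privacy requires an upper bound as well.

\subsection{The Value of Entanglement for Differential Privacy}

Theorems~\ref{thm:bench}--\ref{thm:approx} give, for all $\varepsilon>0$ and $\beta\ge1$,
\[
R_{\prd}(\beta,\varepsilon,0)=0,\qquad
0.265<R_{\sep}(\beta,\varepsilon,0)\le\min\Bigl\{1,\frac{1+\beta}3\Bigr\},\qquad
R_{\all}(\beta,\varepsilon,0)=1 .
\]
They also give $R_{\sep}(\beta,\varepsilon,\delta)=R_{\all}(\beta,\varepsilon,\delta)=1$ for $\delta\in(0,1)$. The case $\beta=1$ is Theorem~\ref{thm:main}, and the strict advantage of entanglement under pure privacy holds for every $\beta<2$. By~\eqref{eq:size}, the upper bound on the separable rate is unchanged if one allows $\delta=O(1/D)$.

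The same estimates can be expressed through the leakage, which is the quantity studied in~\cite{WSS}.

\begin{corollary}[Unbounded Gap in Leakage]
Let $N_A=N_B=N$, $2/3<R<1$ and $M=\lceil N^R\rceil$. For large $N$, there is an entangled code with $M$ messages, no decoding error, and pure leakage $\varepsilon=O(N^{-(1-R)/2})$. Every separable $(\varepsilon,0,\eta)$-code with $M$ messages satisfies
\[
\varepsilon\ge\Bigl((1-\eta)R-\frac23\Bigr)\log N-\log2 .
\]
This lower bound diverges for every fixed $\eta<1-2/(3R)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:bench}(ii) with $\varepsilon=\sqrt{3000M/N}$, and apply~\eqref{eq:size} with $\delta=0$.
\end{proof}

\section{Numerical Examples}\label{sec:num}

The numbers in this section are evaluations of the proved formulas.

\subsection{A Two-qutrit Ensemble}

Draw a uniformly random unit vector $v\in\C^3$ and prepare $v\otimes\bar v$. The average state has one eigenvalue $1/3$ and eight eigenvalues $1/12$, so its entropy is $\log6+\frac13\log2$. Its partial transpose is maximally mixed on the six-dimensional symmetric subspace. By Lemma~\ref{lem:sampling} below, long blocks carry any amount below one third of a bit per qutrit pair, with arbitrarily small pure leakage and decoding error. This already gives rate $\log2/(3\log3)\approx0.210$ without entanglement.

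\subsection{The Separation at Finite Size}

Table~\ref{tab:finite} evaluates Theorem~\ref{thm:bench} and~\eqref{eq:size}. Although the constants are not optimized, the separation is visible with sixty qubits per party.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
Qubits per party & Product, at most & Separable, at most & Entangled, at least\\
\hline
60 & 1.5 & 42.9 & 48\\
150 & 1.5 & 103.5 & 138\\
300 & 1.5 & 204.5 & 288\\
\hline
\end{tabular}
\caption{Message length $\log_2M$ in bits for $\varepsilon=1$, $\delta=0$ and $\eta=0.01$.}
\label{tab:finite}
\end{table}

\section{Conclusion}\label{sec:con}

For two outputs of equal dimension and pure privacy against local measurements, product, separable and entangled inputs support three different rates. Entanglement thus provides privacy that no classical correlation can provide at the same utility. Classical correlation is itself useful, and it matches entanglement in rate once a fixed additive slack is allowed.

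We have not determined the separable rate within $(0.265,2/3]$, and we do not know whether it is below $1$ for every finite $\beta\ge2$. Our converse requires exact separability. It therefore leaves open how the rate depends on the amount of entanglement, for instance on the Schmidt number. A strong converse for separable codes and an extension to many parties are also open.

\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Description\\
\hline
$N_A\le N_B$, $D$ & Output dimensions and their product\\
$\rho_m$, $\sigma$ & Output for message $m$, and average output\\
$\varepsilon,\delta,\eta$ & Leakage, additive slack, decoding error\\
$\le$, $\lel$ & Order tested on all vectors, and on product vectors\\
$X_A,X_B$, $X^\Gamma$ & Marginals of $X$, and its partial transpose on $B$\\
$S(A|B)_\sigma$ & Conditional entropy $S(\sigma)-S(\sigma_B)$\\
$M_{\mathsf X}$, $R_{\mathsf X}$ & Largest code size and rate in class $\mathsf X$\\
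\hline
\end{tabular}
\end{center}

\section{Technical Lemmas}

We use the following standard facts.
\begin{itemize}
\item \emph{Gibbs principle.} For Hermitian $H$ and any state $\zeta$, $\log\Tr e^H\ge\Tr\zeta H+S(\zeta)$.
\item \emph{Pinching.} If $\cP(X)=\sum_{j=1}^qP_jXP_j$ for orthogonal projectors that sum to $I$, then $X\le q\,\cP(X)$ for $X\ge0$.
\item \emph{Separable states.} Their conditional entropies are nonnegative, by concavity of conditional entropy.
\item \emph{Nets.} The unit sphere of $\C^N$ has a $\gamma$-net with at most $(1+2/\gamma)^{2N}$ points.
\end{itemize}

\begin{lemma}[Lieb's three-matrix inequality~\cite{Lieb}, in the form of~\cite{SBT}]\label{lem:lieb}
Let $h(t)=\frac\pi2(1+\cosh\pi t)^{-1}$, a probability density on $\mathbb R$. For Hermitian $H_1,H_2,H_3$,
\[
\Tr e^{H_1+H_2+H_3}\le\int h(t)\Tr\Bigl[e^{H_1}e^{\frac{1+it}2H_2}e^{H_3}e^{\frac{1-it}2H_2}\Bigr]dt .
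\]
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $0<t<1$.
\begin{itemize}
\item[(a)] \emph{\cite{HLSW}} For a Haar-random rank-$r$ projector $P$ on $\C^D$ and a fixed unit vector $\phi$,
\[
\Pr\Bigl[\bigl|\tfrac Dr\bra\phi P\ket\phi-1\bigr|>t\Bigr]\le2e^{-rt^2/6}.
\]
\item[(b)] \emph{\cite{Tropp}} For independent $q\times q$ matrices with $0\le Y_i\le LI$ and $\E Y_i=I$,
\[
\Pr\Bigl[\bigl\|\tfrac1r\textstyle\sum_{i=1}^rY_i-I\bigr\|>t\Bigr]\le2q\,e^{-rt^2/(3L)}.
\]
\item[(c)] For independent $Z_i\ge0$ with $\E Z_i=1$ and $\E Z_i^2\le4$, $\ \Pr[\frac1r\sum_{i=1}^rZ_i<1-t]\le e^{-rt^2/8}$.
\end{itemize}
\end{lemma}

Part (c) follows from $\E e^{-\lambda Z_i}\le1-\lambda+2\lambda^2$ and Markov's inequality with $\lambda=t/4$.

\begin{lemma}[Decoding pure states~\cite{HJSWW}]\label{lem:decode}
\leavevmode
\begin{itemize}
\item[(a)] Unit vectors $\phi_1,\dots,\phi_K$ can be discriminated with average error at most $\frac1K\sum_{i\ne j}|\langle\phi_i|\phi_j\rangle|^2$.
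\item[(b)] Let $\mu$ be a finite ensemble of pure states with average $\sigma$, and let $Q<S(\sigma)$. Draw at most $e^{nQ}$ codewords independently from $\mu^{\otimes n}$. The expected value of their least average discrimination error tends to zero as $n\to\infty$.
\end{itemize}
\end{lemma}

\section{Proof of Theorem~\ref{thm:bench}}\label{app:bench}

\paragraph{Part (i).}
Write $\rho_m=X_m\otimes Y_m$ with states $X_m,Y_m$. Let $s$ and $t$ be the least numbers such that $X_m\le sX_1$ and $Y_m\le tY_1$. They are finite, because~\eqref{eq:pure} passes to the marginals. Testing~\eqref{eq:pure} on a product of vectors that attain these two ratios gives $st\le e^{\varepsilon}$. Hence $\rho_m\le e^{\varepsilon}\rho_1$, and $M(1-\eta)\le\sum_m\Tr\Lambda_m\rho_m\le e^{\varepsilon}$.

\paragraph{Part (ii).}
Let $M=\lfloor\varepsilon^2N_A/3000\rfloor$, which we may assume is positive, and let $r=\lfloor D/M\rfloor\ge2700N_B/\varepsilon^2$. Rotate $M$ mutually orthogonal rank-$r$ projectors by one Haar unitary to obtain $P_1,\dots,P_M$. The states $\rho_m=P_m/r$ can be decoded without error.

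Put $X_m=D\rho_m-I$ and take $\frac18$-nets of the two unit spheres. By Lemma~\ref{lem:conc}(a), $|\bra{a\otimes b}X_m\ket{a\otimes b}|\le\varepsilon/6$ for all $m$ and all net points, except with probability at most
\[
2N_B\cdot17^{4N_B}e^{-12.5N_B}<1 .
\]
Fix a successful choice, and let $u_m$ be the maximum of the same expression over all unit $a,b$. Moving one of the two vectors to its net changes the expression by at most $u_m/4$. Thus $u_m\le\varepsilon/6+u_m/2$, and $u_m\le\varepsilon/3$. Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^{\varepsilon}$ for $\varepsilon\le1$, condition~\eqref{eq:pure} holds.

\paragraph{Part (iii).}
Put $c=1-\eta-\delta$ and $\theta=c^2/9$. Let $\Delta$ dephase $A$ in a fixed basis, and let $T_m$ be the spectral projector of $\Delta(\Lambda_m)$ for eigenvalues at least $\theta/N_A$. It has the form $\sum_x\pj x\otimes T_{m,x}$, so it is an event available to a local adversary. Moreover, $\sum_mT_m\le(N_A/\theta)I$.

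Pinching gives $\Lambda_m\le N_A\Delta(\Lambda_m)$, and so $(I-T_m)\Lambda_m(I-T_m)\le\theta I$. The triangle inequality for the Hilbert--Schmidt norm yields $\sqrt{\Tr\Lambda_m\rho_m}\le\sqrt{\Tr T_m\rho_m}+\sqrt\theta$. Therefore
\[
\Tr\Lambda_m\rho_m-2\sqrt\theta\le\Tr T_m\rho_m\le e^{\varepsilon}\Tr T_m\rho_1+\delta .
\]
Averaging over $m$ gives $c/3\le e^{\varepsilon}N_A/(\theta M)$, which is the claim. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $A',B'$ be copies of $A,B$. For Hermitian operators $X,Y,Z$ on $\cH_A\otimes\cH_B$, define an operator on $AB$ by
\[
\Omega(X,Y,Z):=\Tr_{A'B'}\bigl[(X_{AB'}\otimes Z_{A'B})(I_{AB}\otimes Y_{A'B'})\bigr].
\]
Here the subscripts name the systems on which each operator is placed. The three arguments lie on the edges of the path $A$--$B'$--$A'$--$B$. The map $\Omega$ is trilinear, and
\begin{equation}\label{eq:trace}
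\Tr\Omega(X,Y,Z)=\Tr\bigl[(Z_A\otimes X_B)Y\bigr].
\end{equation}
The proof has five steps.

\medskip
\noindent\textbf{Step 1. From the local order to the operator order.}

\begin{lemma}\label{lem:order}
Suppose that $X\lel X'$, $Y\lel Y'$ and $Z\lel Z'$, and that all six operators are separable. Then
\[
0\le\Omega(X,Y,Z)\le\Omega(X',Y',Z').
\]
\end{lemma}

\begin{proof}
We claim that $\Omega$ is positive semidefinite whenever two of its arguments are separable and the remaining argument $V$ satisfies $V\gel0$. By linearity, we may take the separable arguments to be projectors onto product vectors. Direct evaluation gives
\begin{align*}
\Omega\bigl(\pj{a\otimes v},V,\pj{u\otimes b}\bigr)&=\bra{u\otimes v}V\ket{u\otimes v}\ \pj a\otimes\pj b,\\
\Omega\bigl(V,\pj{u\otimes v},\pj{a\otimes b}\bigr)&=|\langle u|a\rangle|^2\ \bigl[(I\otimes\bra v)V(I\otimes\ket v)\bigr]\otimes\pj b,\\
\Omega\bigl(\pj{a\otimes b},\pj{u\otimes v},V\bigr)&=|\langle v|b\rangle|^2\ \pj a\otimes\bigl[(\bra u\otimes I)V(\ket u\otimes I)\bigr].
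\end{align*}
Each right side is positive semidefinite because $V\gel0$. This proves the claim, and with it the first inequality. For the second, apply the claim to each term of
\[
\Omega(X',Y',Z')-\Omega(X,Y,Z)=\Omega(X'-X,Y,Z)+\Omega(X',Y'-Y,Z)+\Omega(X',Y',Z'-Z).\qedhere
\]
\end{proof}

\noindent\textbf{Step 2. An entropic lower bound on $\Omega$.}
Let $G$ be a tensor product of positive definite operators on $A$ and on $B$, and define
\[
\cF(Y):=\int h(t)\,G^{-\frac{1+it}2}\,Y\,G^{-\frac{1-it}2}\,dt .
\]
Every complex power of $G$ is a product operator. Hence $\cF$ preserves separability and the order $\lel$. Also, $\Tr[G\cF(Y)]=\Tr Y$.

\begin{lemma}\label{lem:entropy}
For every positive definite separable state $\rho$ and every positive definite operator $W$ on $AB$,
\[
\log\Tr\bigl[W\,\Omega(\rho,\cF(\rho),\rho)\bigr]\ge\Tr\rho\log W-\Tr\rho\log G-2S(\rho).
\]
\end{lemma}

\begin{proof}
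On $ABA'B'$, set
\[
H_1=\log\rho_{AB'}+\log\rho_{A'B},\qquad H_2=-\log G_{A'B'},\qquad H_3=\log W_{AB}+\log\rho_{A'B'} .
\]
The two terms of $H_1$ act on disjoint systems, and so do those of $H_3$. Lemma~\ref{lem:lieb} therefore gives
\begin{equation}\label{eq:gt}
\Tr e^{H_1+H_2+H_3}\le\Tr\bigl[(\rho_{AB'}\otimes\rho_{A'B})(W_{AB}\otimes\cF(\rho)_{A'B'})\bigr]=\Tr\bigl[W\,\Omega(\rho,\cF(\rho),\rho)\bigr].
\end{equation}
Write $\rho=\sum_iq_i\pj{a_i}\otimes\pj{b_i}$ with unit vectors and probabilities $q_i$, and define
\[
\zeta=\sum_iq_i\,\pj{a_i}_A\otimes\pj{b_i}_B\otimes\pj{a_i}_{A'}\otimes\pj{b_i}_{B'} .
\]
The marginals of $\zeta$ on $AB$, $AB'$, $A'B$ and $A'B'$ all equal $\rho$. Since $\zeta$ is separable across $AB:A'B'$, we have $S(\zeta)\ge S(\rho)$. The Gibbs principle yields
\[
\log\Tr e^{H_1+H_2+H_3}\ge-3S(\rho)-\Tr\rho\log G+\Tr\rho\log W+S(\zeta).
\]
Together with~\eqref{eq:gt}, this proves the lemma.
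\end{proof}

\noindent\textbf{Step 3. The inequality with a small error term.}
Summing $\rho_m\lel\kappa\tau$ over a product basis shows that $\kappa\ge1$. Mixing every $\rho_m$ and $\tau$ with the same small amount of $I/D$ therefore preserves the hypotheses. By continuity of entropy, we may assume in this step that all these states are positive definite.

Choose $G=\tau_A\otimes\tau_B$ and put $\omega=\Omega(\tau,\cF(\tau),\tau)$. By Lemma~\ref{lem:order} and~\eqref{eq:trace}, $\omega\ge0$ and $\Tr\omega=\Tr[G\cF(\tau)]=1$. Lemma~\ref{lem:order} also gives
\begin{equation}\label{eq:dom}
\Omega(\rho_m,\cF(\rho_m),\rho_m)\le\kappa^3\omega\qquad\text{for all }m .
\end{equation}

Obtain $\widehat\omega$ from $\omega$ by rounding each eigenvalue $\lambda$ up to the least integer power of two that is at least $\max\{\lambda,1/D\}$. Then $\omega\le\widehat\omega$ and $\Tr\widehat\omega\le4$, and $\widehat\omega$ has at most $q=1+\log_2D$ distinct eigenvalues. Let $\cP$ be the pinching onto its eigenspaces, and set
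\[
W_m=\cP(\rho_m)\,\widehat\omega^{-1}.
\]
The two factors commute, so $W_m$ is positive definite and $\Tr W_m\omega\le\Tr W_m\widehat\omega=1$. The pinching inequality and operator monotonicity of the logarithm give
\[
\Tr\rho_m\log W_m\ge-S(\rho_m)-\log q-\Tr\rho_m\log\widehat\omega .
\]
Applying Lemma~\ref{lem:entropy} with $W=W_m$, and then~\eqref{eq:dom}, we obtain
\[
3\log\kappa\ge-3S(\rho_m)-\log q-\Tr\rho_m\log\widehat\omega-\Tr\rho_m\log G .
\]
Neither $\widehat\omega$ nor $G$ depends on $m$. Nonnegativity of relative entropy gives $-\Tr\sigma\log\widehat\omega\ge S(\sigma)-\log4$ and $-\Tr\sigma\log G\ge S(\sigma_A)+S(\sigma_B)$. Averaging over $m$ now yields
\begin{equation}\label{eq:oneshot}
S(\sigma)+S(\sigma_A)+S(\sigma_B)\le3\sum_mp_mS(\rho_m)+3\log\kappa+\log\bigl(4(1+\log_2D)\bigr).
\end{equation}

\noindent\textbf{Step 4. Removing the error term.}
If $V\gel0$ on $AB$ and $Y$ is separable on another bipartite system $A_1B_1$, then $V\otimes Y\gel0$ across $AA_1:BB_1$. To see this, take $Y=\pj{u\otimes v}$. For vectors $a$ on $AA_1$ and $b$ on $BB_1$, the expectation of $V\otimes Y$ in $a\otimes b$ equals that of $V$ in the product vector $(I\otimes\bra u)a\otimes(I\otimes\bra v)b$, which is nonnegative.

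Replacing one factor at a time, we conclude that
\[
\rho_{m_1}\otimes\dots\otimes\rho_{m_n}\lel\kappa^n\tau^{\otimes n}\qquad\text{across }A^n:B^n .
\]
Apply~\eqref{eq:oneshot} to this ensemble with the product prior $p^{\otimes n}$. Every entropy term and the term $\log\kappa$ are multiplied by $n$, while the error term becomes $\log(4(1+n\log_2D))$. Dividing by $n$ and letting $n\to\infty$ proves~\eqref{eq:main}.

\medskip
\noindent\textbf{Step 5. Consequences for private codes.}
Rearranging~\eqref{eq:main} and using subadditivity gives
\[
\chi\le\log\kappa+\frac{2S(\sigma)-S(\sigma_A)-S(\sigma_B)}3\le\log\kappa+\frac{S(\sigma)}3 .
\]
For an $(\varepsilon,\delta)$-private family, the rank-one product tests give $\rho_m\lel e^{\varepsilon}\rho_1+\delta I$. The right side is separable and has trace $\kappa=e^{\varepsilon}+\delta D$. The case $\delta=0$ proves~\eqref{eq:holevo}. For a code with the uniform prior, Fano's inequality and Holevo's bound give $(1-\eta)\log M-\log2\le\chi$. Since $S(\sigma)\le\log D$, this proves~\eqref{eq:size}. \qed

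\section{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

\noindent\textbf{Step 1. A sampling lemma.}

\begin{lemma}\label{lem:sampling}
Let $\mu$ be a distribution on unit product vectors $\phi\in\cH_A\otimes\cH_B$, with average state $\sigma$. Suppose that $\pj\phi^\Gamma\le L\sigma^\Gamma$ on the support of $\mu$, and let $0<Q<S(\sigma)-\log L$. For all $\varepsilon,\eta>0$ and all large $n$, there is a separable $(\varepsilon,0,\eta)$-code on $A^n:B^n$ with $\lceil e^{nQ}\rceil$ messages.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, we may assume that $\mu$ has finite support. Choose $\gamma>0$ with $Q+\log L+\gamma<S(\sigma)$, and put $M=\lceil e^{nQ}\rceil$ and $r=\lceil L^ne^{n\gamma}\rceil$. Draw vectors $\phi_{mi}$, for $m\le M$ and $i\le r$, independently from $\mu^{\otimes n}$. Set
\[
\rho_m=\frac1r\sum_{i=1}^r\pj{\phi_{mi}} .
\]
These states are separable. By Lemma~\ref{lem:decode}(b) and Markov's inequality, with probability tending to one the pair $(m,i)$ can be decoded with average error at most $\eta$.

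Let $\Theta=(\sigma^\Gamma)^{\otimes n}$. On the support of $\Theta$, the matrices $\Theta^{-1/2}\pj{\phi_{mi}}^\Gamma\Theta^{-1/2}$ lie between $0$ and $L^nI$ and have mean $I$. Choose $t\in(0,1)$ with $(1+t)/(1-t)\le e^{\varepsilon}$. By Lemma~\ref{lem:conc}(b),
\[
(1-t)\Theta\le\rho_m^\Gamma\le(1+t)\Theta\qquad\text{for all }m,
\]
except with probability at most $2MD^n\exp(-t^2e^{n\gamma}/3)$, which tends to zero. On this event, $\rho_m^\Gamma\le e^{\varepsilon}\rho_{m'}^\Gamma$. The identity $\bra{a\otimes b}X\ket{a\otimes b}=\bra{a\otimes\bar b}X^\Gamma\ket{a\otimes\bar b}$ then gives~\eqref{eq:pure}.
\end{proof}

We apply the lemma to
\[
\phi_v=v^{\otimes k}\otimes\bar v^{\otimes l}\in\Sym^k(\C^d)\otimes\Sym^l(\C^d),
\]
where $v$ is a uniformly random unit vector and $d\ge2$. Let $\Pi_j$ be the projector onto $\Sym^j(\C^d)$, and let $s_j=\binom{d+j-1}j$ be its rank. Then
\[
\pj{\phi_v}^\Gamma=\pj v^{\otimes(k+l)}\le\Pi_{k+l},\qquad\sigma^\Gamma=\Pi_{k+l}/s_{k+l},
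\]
so we may take $L=s_{k+l}$. Use $n=\lfloor\log N/\log s_k\rfloor$ blocks and embed them locally into the output spaces. This shows that
\begin{equation}\label{eq:rate}
R_{\sep}(\beta,\varepsilon,0)\ge\frac{S(\sigma)-\log s_{k+l}}{\log s_k}\qquad\text{whenever }1\le k\le l\text{ and }\beta\ge\frac{\log s_l}{\log s_k}.
\end{equation}

\noindent\textbf{Step 2. The spectrum for $k=l$.}
The nonzero eigenvalues of $\sigma$ are those of the integral operator on $L^2(\mathbb{CP}^{d-1})$ with kernel $\langle\phi_v|\phi_w\rangle=|\langle v|w\rangle|^{2k}$. This is the Berezin transform, whose spectrum is classical; we recall the computation. The space $L^2(\mathbb{CP}^{d-1})$ is the sum of inequivalent irreducible $\mathrm U(d)$-modules $V_j$, $j\ge0$, the harmonic polynomials of bidegree $(j,j)$. The module $V_j$ contains $w_1^j\bar w_2^j$ and has dimension
\[
n_j=\frac{d+2j-1}{d-1}\binom{d+j-2}j^2 .
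\]
By Schur's lemma, the operator acts on $V_j$ as a scalar $\lambda_j$. For a standard complex Gaussian vector $z$ and $j\le k$, Wick's formula gives
\[
\E\bigl[|\langle v|z\rangle|^{2k}z_1^j\bar z_2^j\bigr]=\frac{(k!)^2}{(k-j)!}\,v_1^j\bar v_2^j .
\]
Indeed, each $z_1$ must be paired with a factor $\langle z|v\rangle$, and each $\bar z_2$ with a factor $\langle v|z\rangle$. For $j>k$ the expectation vanishes. Dividing by $\E\|z\|^{2(k+j)}=(d+k+j-1)!/(d-1)!$ yields
\[
\lambda_j=\frac{(k!)^2(d-1)!}{(k-j)!\,(d+k+j-1)!},\qquad0\le j\le k .
\]

\noindent\textbf{Step 3. Proof of (i).}
Fix $x>0$, put $\nu=x(1+x)$ and $k=l=\lceil\nu d\rceil$, and let $d\to\infty$. The weights $\pi_j=n_j\lambda_j$ sum to one, and for $j<k$ they satisfy
\[
\frac{\pi_{j+1}}{\pi_j}\ge\Bigl(\frac{d+j-1}{j+1}\Bigr)^2\frac{k-j}{d+k+j}.
\]
The right side decreases in $j$. At $j=\lfloor yd\rfloor$, with $0<y<\nu$, it tends to
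\[
f(y)=\frac{(1+y)^2(\nu-y)}{y^2(1+\nu+y)} .
\]
This function is strictly decreasing, and $f(x)=1$. Given $0<y<y'<x$, there is thus a constant $c>1$ such that $\pi_{j+1}/\pi_j\ge c$ for all $j\le y'd$ and all large $d$. The total weight of the indices $j<yd$ therefore tends to zero.

Since $\lambda_j\le1/n_j$ and $n_j$ increases with $j$,
\[
S(\sigma)=\sum_j\pi_j\log\frac1{\lambda_j}\ge(1-o(1))\log n_{\lceil yd\rceil}=(2g(y)-o(1))\,d ,
\]
by Stirling's formula. Similarly, $\log s_k=(g(\nu)+o(1))d$ and $\log s_{2k}=(g(2\nu)+o(1))d$. Insert these estimates into~\eqref{eq:rate}, let $d\to\infty$, and then let $y\uparrow x$. This gives the formula in (i). At $x=0.07$ we have $\nu=0.0749$ and
\[
g(x)>0.25854,\qquad g(2\nu)<0.44490,\qquad g(\nu)<0.27176,
\]
so the ratio exceeds $0.265$.

\medskip
\noindent\textbf{Step 4. Proof of (ii).}
Take $k=1$, and let $F_j$ swap $A$ with the $j$-th tensor factor of $B$. Then
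\[
\Pi_{l+1}=\frac1{l+1}(I\otimes\Pi_l)\Bigl(I+\sum_{j=1}^lF_j\Bigr)(I\otimes\Pi_l).
\]
We have $F_j^\Gamma\ge0$, $\Pi_l^{\mathsf T}=\Pi_l$ and $(l+1)s_{l+1}=(d+l)s_l$. Hence $\sigma\ge I/((d+l)s_l)$ on $\C^d\otimes\Sym^l(\C^d)$, and we can write
\[
\sigma=\frac d{d+l}\cdot\frac I{d\,s_l}+\frac l{d+l}\,\sigma'
\]
for a state $\sigma'$. The marginal $\sigma_B$ is maximally mixed, and therefore so is $\sigma'_B$. The Araki--Lieb inequality gives $S(\sigma')\ge\log s_l-\log d$. By concavity of entropy,
\[
S(\sigma)-\log s_{l+1}\ge\frac{d-l}{d+l}\log d-\log\frac{d+l}{l+1}.
\]
For $l=\lceil d/\log d\rceil$, the right side is $\log d-O(\log\log d)$. By~\eqref{eq:rate}, the rate is at least $1-O(\log\log d/\log d)$ for every $\beta\ge\log s_l/\log d$. Letting $d\to\infty$ and using Theorem~\ref{thm:bench}(iii) completes the proof. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

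Set
\[
r=\bigl\lceil200N_B\delta^{-2}\log(17D/\delta)\bigr\rceil,\qquad M=\Bigl\lfloor\frac{\eta D}{2r}\Bigr\rfloor .
\]
This $M$ is at least the stated bound, and we may assume it is positive. Draw independent uniform unit vectors $a_{mi}\in\cH_A$ and $b_{mi}\in\cH_B$, and put $\rho_m=\frac1r\sum_{i=1}^r\pj{a_{mi}\otimes b_{mi}}$.

\paragraph{Decoding.}
Two different codewords have expected squared overlap $1/D$. By Lemma~\ref{lem:decode}(a), the expected decoding error is at most $Mr/D\le\eta/2$. The error is therefore at most $\eta$ with probability at least $1/2$.

\paragraph{Privacy.}
For a fixed unit product vector $\phi$, the variable $D|\langle\phi|a_{mi}\otimes b_{mi}\rangle|^2$ has mean $1$ and second moment $\frac{2N_A}{N_A+1}\cdot\frac{2N_B}{N_B+1}\le4$. Take $\delta/(8D)$-nets of both unit spheres. They contain at most $(17D/\delta)^{4N_B}$ pairs. By Lemma~\ref{lem:conc}(c), $D\bra\phi\rho_m\ket\phi\ge1-\delta/2$ for all $m$ and all pairs of net points, except with probability at most
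\[
M(17D/\delta)^{4N_B}e^{-r\delta^2/32}\le D(17D)^{-2}<\tfrac12 .
\]
Moving both vectors to their nets changes $D\bra\phi\rho_m\ket\phi$ by at most $\delta/2$. Some choice of the vectors thus has decoding error at most $\eta$ and satisfies $\rho_m\gel(1-\delta)I/D$ for all $m$.

Let $E$ be the operator of an event available to a local adversary. Both $E$ and $I-E$ are separable, so
\[
\Tr E\rho_m-\Tr E\rho_{m'}=1-\Tr(I-E)\rho_m-\Tr E\rho_{m'}\le1-\frac{1-\delta}D\bigl(\Tr(I-E)+\Tr E\bigr)=\delta .
\]
The code is therefore $(0,\delta)$-private. \qed

\end{document}
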